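# MINIMAX TESTS OF MUTUAL INDEPENDENCE OVER PRODUCT SETS AND THE LIMITS OF POLYNOMIAL STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test mutual independence of $k$ random vectors of dimensions $d_1\ge\dots\ge d_k$ and total dimension $d$. The alternatives are bounded densities on the unit cube whose deviation from independence is Hölder of order $s$. When dependence is measured over product sets, the minimax separation rate is $n^{-2s/(4s+d_1+d_2)}$ for every fixed $k$, and one test attains it for all $s$. The same rate holds in total variation against mixtures of a fixed number of product densities. For $d_1=d_2$ the rate is also found for a growing number of classes. In contrast, for tests that compare boundedly many $U$- or $V$-statistics of bounded order with arbitrary critical values, the best rate over product sets is $n^{-2s/(4s+d)}$, that of a quadratic statistic. This holds even if the kernels depend on the marginal samples. For $k\ge3$ a polynomial gap remains when the order is a small power of $n$.

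*Key words and phrases.* Test of independence, quadratic measure, strong mixing coefficient, latent classes, minimax rate, adaptation, polynomial threshold test.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution on $[0,1]^d$. Each observation $X_i=(X_i^1,\dots,X_i^k)$ has $k\ge2$ components, of dimensions $d_1\ge\dots\ge d_k$. The null hypothesis is that the components are independent, with arbitrary marginal distributions. Under the alternative there is a density $f$ with marginals $f_j$, and we write
$$\theta(x)=f(x)-\prod_j f_j(x^j).$$

Rosenblatt [24] tested independence with the integrated square of a kernel estimate of $\theta$. He treated two dimensions as representative of the general case, and compared his test with those based on the sample distribution function [5]. Quadratic statistics were later shown to be minimax against smooth alternatives separated in $L^2$ [1, 4, 14, 18]. Their rate $n^{-2s/(4s+d)}$ deteriorates with each additional component.

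Independence, however, is a statement about product sets, and the corresponding measure of deviation is
$$\alpha(f)=\sup\Big\{\Big|\int\theta(x)\prod_j\varphi_j(x^j)\,dx\Big| : |\varphi_j|\le1\Big\}.\tag{1}$$
Within a factor $2^k$ this is $\sup|P(A_1\times\dots\times A_k)-\prod_jP(X^j\in A_j)|$, which for $k=2$ is the strong mixing coefficient [23]. Like $\|\theta\|_1$, and unlike distances between distribution functions, it is invariant under one-to-one transformations of the components. We determine how small a value of $\alpha$ can be detected, and whether statistics of the usual kind can detect it.

The alternatives are subject to two assumptions, with $s>0$ and $L\ge2$.

**a1.** The density $f$ is at most $L$.

**a2.** The derivatives of $\theta$ of order at most $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

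We say that $f$ *has $r$ classes* if it is a mixture of at most $r$ product densities. The dependence is then produced by a hidden variable with at most $r$ values [2]. The case $r=\infty$ means no restriction.

Given a distance from independence, call $\varepsilon(n)$ the *separation rate* of a family of tests if, for all $\gamma,\beta\in(0,1)$, there are $c,C>0$ not depending on $n$ such that:

- some level $\gamma$ test in the family has power at least $1-\beta$ at every alternative at distance at least $C\varepsilon(n)$;
- every level $\gamma$ test in the family has power at most $\gamma+\beta$ at some alternative at distance at least $c\varepsilon(n)$.

If no family is named, all randomized tests are allowed. Put
$$\varepsilon_j(n)=n^{-2s/(4s+d_1+\dots+d_j)}.$$
Thus $\varepsilon_k(n)$ is the classical rate, and $\varepsilon_2(n)$ is the classical rate for the two largest components alone.

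**Theorem 1.** *Under* a1 *and* a2 *the separation rate in $\alpha$ is $\varepsilon_2(n)$. It is attained by a test that does not depend on $s$ or $L$ and has level $\gamma$ for every $n$.*

**Theorem 2.** *Let $d_1=d_2$ and $2^{k-1}\le r\le\infty$. For alternatives that satisfy* a1 *and* a2 *and have $r$ classes, the separation rate in $\|\theta\|_1$ is*
$$\min\big\{(r/n)^{s/(2s+d_1)},\ \varepsilon_k(n)\big\}.\tag{2}$$
*The constants do not depend on $r$, which may vary with $n$.*

A *statistic of order $D$* is a sum
$$T=\sum_{i_1,\dots,i_D}K_{i_1\dots i_D}(X_{i_1},\dots,X_{i_D};\,F_{n1},\dots,F_{nk},\,\omega).\tag{3}$$
Here $F_{nj}$ is the empirical distribution of the $j$th component, and $\omega$ is an independent randomization. The kernels are arbitrary real measurable functions, and no moments are assumed. A test is *of type $(J,D)$* if its decision is a function of $\omega$, the $F_{nj}$, and the signs $(-,0,+)$ of $J$ statistics of order $D$. Critical values are absorbed into the kernels. Section 3 shows that the familiar density, distribution function, kernel and rank tests have this form.

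**Theorem 3.** *There are $c,C>0$, depending only on $s$, $L$ and the dimensions, with the following property. For $0<\varepsilon\le c$ there is a prior on densities satisfying* a1 *and* a2*, with uniform marginals, $2^{k-1}$ classes and $\alpha(f)=\|\theta\|_1\ge\varepsilon$. For every $n$, the average power of every test of type $(J,D)$ under this prior differs from its rejection probability under the uniform distribution by at most*
$$CJ\Big(D^{14+k/2}\,\frac{\varepsilon}{\varepsilon_k(n)}\Big)^{1/16}.\tag{4}$$

**Corollary 1.** *Assume* a1 *and* a2*. For fixed $J\ge1$ and $D\ge4k$, the separation rate in $\alpha$ of the tests of type $(J,D)$ is $\varepsilon_k(n)$.*

*If $k\ge3$, there is a $\delta>0$ such that, over the alternatives with $\alpha(f)\ge n^\delta\varepsilon_2(n)$, the least power of the test of Theorem 1 tends to one. The least power of any level $\gamma$ test of type $(J,D)$ with $J,D\le n^\delta$ is at most $\gamma+o(1)$.*

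**Corollary 2.** *Assume* a1 *and* a2*, with arbitrary dimensions and a fixed finite number $r\ge2$ of classes. The separation rate in $\|\theta\|_1$ is $\varepsilon_2(n)$. It is attained by tests of some fixed type if and only if $k=2$ or $r\le3$.*

For ten real variables and $s=2$, a deviation $\alpha=\varepsilon$ can thus be detected with a sample of order $\varepsilon^{-5/2}$. Every test of fixed type needs one of order $\varepsilon^{-9/2}$.

Theorem 1 has no logarithmic loss for adaptation. The adaptive $L^2$ tests of [1, 18] lose a power of $\log\log n$, which is unavoidable for $L^2$ separation in white noise [25]. Latent classes were already known to reduce the effective dimension in density estimation [8, 26].

The alternatives in Theorem 3 are smooth versions of spiked tensors and planted parities, for which gaps between statistical and algorithmic thresholds are well studied [11, 19]. The usual low-degree calculation [17] controls only means and variances, and does not by itself bound the power of a test. Bounds for the tests themselves were obtained for polynomials under a Gaussian null in [10], and for symmetric polynomials and subgraph counts in [13]. Here we need arbitrary kernels that may depend on the marginal samples.

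## 2. Proofs

Constants $c,C$ may depend on the dimensions and on $s,L,\gamma,\beta$. In Part E they are absolute. The standard concentration inequalities used below can be found in [6].

Throughout, $m$ is a power of two. The cube of component $j$ is cut into $N_j=m^{d_j}$ cells of side $1/m$, and a *step function* is one that is constant on cells. Let $\theta_m$ be the cellwise average of $\theta$ on $[0,1]^d$. Let $\alpha_m$ be the supremum (1) over step functions; it is attained at functions with values $\pm1$.

The first lemma is the analogue of an $L^2$ inequality of Ingster (see [3]).

**Lemma 1.** *Let $m_0\ge\max(s,1)$ be a fixed power of two. Under* a2*, for $m\ge m_0$,*
$$\alpha(f)\le C(\alpha_m+m^{-s}),\qquad \|\theta\|_1\le C(\|\theta_m\|_1+m^{-s}).$$

*Proof.* Collect the $m$ intervals of $[0,1]$ into groups of $m_0$ consecutive ones. On each group, replace a function by the polynomial of degree less than $m_0$ with the same $m_0$ interval averages. This polynomial exists and is unique, since one with zero averages has $m_0$ zeros. The resulting operator has a kernel that is bounded by $Cm$, vanishes unless its arguments lie in the same group, and is a step function of the variable of integration.

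Let $\Pi$ be its $d$th tensor power. It reproduces polynomials of degree less than $m_0$ on each product of groups, so Taylor's theorem gives $\|\theta-\Pi\theta\|_\infty\le Cm^{-s}$. Also $\|\Pi\theta\|_1=\|\Pi\theta_m\|_1\le C\|\theta_m\|_1$. Finally, the adjoint of $\Pi$ carries each product $\prod\varphi_j$ in (1) to a product of step functions bounded by $C$. ∎

Suppose one of the two distances is at least $\varepsilon$, where necessarily $\varepsilon\le2$. By Lemma 1 there is an $m\le C\varepsilon^{-1/s}$, not depending on $f$, for which the discretized distance $\Delta_m$ is at least $c\varepsilon$. Hence, for $0<d'\le 2d$,
$$n\Delta_m^2\,m^{-d'/2}\ge c\,n\,\varepsilon^{(4s+d')/(2s)}.\tag{5}$$

**A. A signed sample and the quadratic test.** Form $t=\lfloor n/k\rfloor$ disjoint groups of $k$ observations, and draw independent fair signs $\sigma_1,\dots,\sigma_t$. If $\sigma_l=1$, let $Z_l$ be the first observation of group $l$. If $\sigma_l=-1$, take the $j$th component of $Z_l$ from the $j$th observation of the group.

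The pairs $(\sigma_l,Z_l)$ are independent and identically distributed. Under the null hypothesis the signs are independent of the $Z_l$. Under the alternative $Z_l$ has a density bounded by $L^k$, its first component has density $f_1$, and
$$E\,\sigma_l\varphi(Z_l)=\tfrac12\int\theta\varphi.$$

Let $V$ count the ordered pairs $l\ne l'$ for which $Z_l$ and $Z_{l'}$ lie in the same one of the $N=m^d$ cells. Let $U$ be the sum of $\sigma_l\sigma_{l'}$ over these pairs. This is a histogram form of the quadratic measure. Under the null hypothesis $E(U^2\mid Z)=2V$. Rejecting when $\gamma U^2-2V>0$ therefore gives a level $\gamma$ test of type $(1,4k)$.

Under the alternative let $p_a=P(Z_l\in a)$ and $\delta_a=\frac12\int_a\theta$. For $t\ge2$,
$$EU=t(t-1)\sum_a\delta_a^2\ge\frac{ct^2\|\theta_m\|_1^2}{N},\qquad EV\le \frac{Ct^2}{N},$$
$$\operatorname{Var}U\le2t^2\sum_a p_a^2+4t^3\sum_a p_a\delta_a^2\le\frac{Ct^2}{N}+\frac{Ct}{N}EU.$$
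By the inequalities of Chebyshev and Markov, the power exceeds $1-\beta$ when $t\|\theta_m\|_1^2/\sqrt N$ is large. By (5), for a suitable $m$ the test detects
$$\|\theta\|_1\ge C\varepsilon_k(n),\quad\text{and hence also}\quad\alpha(f)\ge C\varepsilon_k(n).\tag{6}$$

**B. The test of Theorem 1.** We use a quadratic measure in the largest component and maximize over the others. Let $\varphi=\varphi_2(x^2)\cdots\varphi_k(x^k)$ be a product of step functions with values $\pm1$. For a cell $a$ of the first component put
$$n_a=\#\{l:Z_l^1\in a\},\qquad S_a=\sum_{l:\,Z_l^1\in a}\sigma_l\varphi(Z_l),$$
$$Q_m(\varphi)=\sum_{a:\,n_a\ge2}\Big(\frac{S_a^2}{n_a}-1\Big),\qquad \nu_m=\#\{a:n_a\ge2\}.$$
Reject if, for some $m$ and some $\varphi$,
$$Q_m(\varphi)>K\big(\sqrt{\nu_mN_2}+N_2\big).\tag{7}$$
Since $Q_m\le t$, only finitely many $m$ matter.

Under the null hypothesis, given the $Z_l$, the summands of $Q_m(\varphi)$ are independent, centered and uniformly subexponential. Bernstein's inequality gives
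$$P\{Q_m(\varphi)>C_0(\sqrt{\nu_mu}+u)\}\le e^{-u}$$
with $C_0$ absolute. There are at most $2^{kN_2}$ functions $\varphi$. Take $u=K'N_2$, with $K'$ so large that $\sum_m e^{-(K'-k)m}\le\gamma$. The test then has level $\gamma$ for a $K$ that depends only on $k$ and $\gamma$.

We show that, under a1, the power tends to one uniformly as $A\to\infty$ if for some $m$
$$t\alpha_m^2\ge A\sqrt{N_1N_2}.\tag{8}$$
By (5) with $d'=d_1+d_2$, this proves the upper bound in Theorem 1.

Let $A\ge8$, so that $t\ge2$. Put $p_a=P(Z_l^1\in a)\le L/N_1$ and $\mu_a=E(\sigma_l\varphi(Z_l)\mid Z_l^1\in a)$. Choose $\varphi$ so that $\alpha_m=2\sum_a p_a|\mu_a|$. Given the cells of the $Z_l^1$, the $S_a$ are independent sums of $n_a$ signs with mean $\mu_a$. So $Q_m(\varphi)$ has conditional mean
$$W=\sum_a(n_a-1)_+\,\mu_a^2$$
and conditional variance at most $2\nu_m+4W$.

Set $\kappa=\min(1,t/N_1)$ and $B=\kappa\sqrt{N_1N_2}$. Then $B\ge N_2$. This is clear if $\kappa=1$, and otherwise it follows from (8) and $\alpha_m\le2$. Next,
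$$E(n_a-1)_+=\sum_{i=1}^{t-1}p_a\{1-(1-p_a)^i\}\ge c\min(tp_a,\,t^2p_a^2)\ge c\,\kappa\, tN_1p_a^2 .$$
The Schwarz inequality now gives $EW\ge c\kappa t\alpha_m^2\ge cAB$. Also
$$E\nu_m\le\min\Big(N_1,\ t^2\sum_a p_a^2\Big)\le LB^2/N_2 .$$
Deleting a point in cell $a$ lowers $W$ by $\mu_a^2\mathbf 1\{n_a\ge2\}$. The squares of these decrements add up to at most $2W$, so $\operatorname{Var}W\le2EW$ by the Efron–Stein inequality.

It follows that $Q_m(\varphi)/EW\to1$ in probability as $A\to\infty$, uniformly under (8). The right side of (7) is $O_P(B)$ while $EW\ge cAB$. This proves the claim.

**C. The test of Theorem 2.** Let $\mathcal G_{m,r}$ consist of the functions that equal $1$ where
$$\sum_{i=1}^{r+1}\prod_{j=1}^k g_{ij}(x^j)>0$$
and $-1$ elsewhere, the $g_{ij}$ being real step functions. At each point the sum is a polynomial of degree $k$ in at most $2krN_1$ parameters.

We use two known facts. A class defined by one polynomial inequality of degree $k$ in $p$ parameters has Vapnik–Chervonenkis dimension at most $2p\log_2(8ek)$ [12]. For a class of dimension $v$ and any fixed points $z_l$, one has $E\sup_\varphi\sum_{l\le t}\sigma_l\varphi(z_l)\le C\sqrt{tv}$ [9, Chapters 3 and 4]. With the bounded differences inequality they give, under the null hypothesis,
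$$P\Big\{\sup_{\varphi\in\mathcal G_{m,r}}\sum_l\sigma_l\varphi(Z_l)>K\sqrt{trN_1}\Big\}\le e^{-K'rN_1},$$
where $K'\to\infty$ with $K$. Reject if this event occurs for some $m$ and some $r\ge1$. For large $K$ the level is $\gamma$.

If $f$ has $r$ classes, then $\theta_m$ is a sum of $r+1$ products of step functions. Its sign is therefore a function $\varphi\in\mathcal G_{m,r}$, and $\sum_l\sigma_l\varphi(Z_l)$ has mean $t\|\theta_m\|_1/2$ and variance at most $t$. The power exceeds $1-\beta$ when $t\|\theta_m\|_1^2/(rN_1)$ is large. By (5) with $d'=2d_1$, this holds if $\|\theta\|_1\ge C(r/n)^{s/(2s+d_1)}$. Together with (6), this is the upper bound in Theorem 2.

**D. Least favorable alternatives.** Fix a smooth nonzero function $\psi$ with compact support in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For a cell $a_j$ of component $j$, let $\psi_{ja_j}$ be the $d_j$-fold tensor power of $\psi$ rescaled to that cell. For an array of signs $\xi_a$, $a=(a_1,\dots,a_k)$, put
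$$\theta(x)=h\sum_a\xi_a\prod_j\psi_{ja_j}(x^j),\qquad h=c_0m^{-s}.\tag{9}$$
The integral of $\theta$ over any one component is zero. For small $c_0\le1/8$, the density $f=1+\theta$ satisfies a1 and a2 and has uniform marginals. For two arrays $\xi,\xi'$,
$$\|\theta\|_1=c_1h,\qquad\langle\theta,\theta'\rangle=c_2h^2m^{-d}\sum_a\xi_a\xi_a',$$
where $0<c_1,c_2\le1$. Given $\varepsilon\le c_0c_1$, take the largest $m$ with $c_1h\ge\varepsilon$. Then
$$h\le C\varepsilon,\qquad nh^2m^{-d'/2}\le Cn\,\varepsilon^{(4s+d')/(2s)}\quad(0<d'\le d).\tag{10}$$

Let $N'=N_3\cdots N_k$, with $N'=1$ if $k=2$, and let $R\le N'$ be a power of two. Write $R=R_3\cdots R_k$ with $R_j$ dividing $N_j$, and split the cells of each component $j\ge3$ into $R_j$ equal groups. This divides $[0,1]^d$ into $R$ product sets, which we call boxes. The prior $\pi_R$ takes $\xi_a=\prod_j\xi_{ja_j}$ within each box, using independent fair signs drawn afresh for each box.

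On a box, $\theta=h\prod_j\Psi_j(x^j)$ with $|\Psi_j|\le1$, and
$$1+\theta=2^{1-k}\sum_{u\in\{\pm1\}^k,\ u_1\cdots u_k=1}\ \prod_j\big(1+u_jh^{1/k}\Psi_j\big).$$
So $f$ has $2^{k-1}R$ classes. If $R=1$, then $\alpha(f)=\|\theta\|_1$.

Let $\chi^2$ be the chi-square divergence of the mixed law of the sample from the uniform law, and let $\lambda=c_2nh^2$. With $\theta,\theta'$ drawn independently from $\pi_R$,
$$1+\chi^2=E(1+\langle\theta,\theta'\rangle)^n\le\{E\exp(\lambda q_1q_2w/R)\}^R.$$
Here $q_1,q_2,w$ are independent, and $q_j$ is a mean of $N_j$ fair signs. The variable $w$ is the product over $j\ge3$ of means of $N_j/R_j$ fair signs, so $|w|\le1$ and $Ew^2=R/N'$.

Suppose that $\lambda^2\le R^2N_1N_2/2$, and put $u=\lambda^2w^2/(R^2N_1N_2)\le1/2$. The sub-Gaussian bounds for $q_1$ and then for $q_2$ give
$$E\{\exp(\lambda q_1q_2w/R)\mid w\}\le E\{\exp(uN_2q_2^2/2)\mid w\}\le(1-u)^{-1/2}\le1+u .$$
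Therefore
$$1+\chi^2\le\exp(\lambda^2/m^d)\qquad\text{if }\lambda^2\le R^2N_1N_2/2.\tag{11}$$
The average power of a level $\gamma$ test is at most $\gamma+\sqrt{\chi^2}$.

For Theorem 1 take $R=1$ and $\varepsilon=c\,\varepsilon_2(n)$. By (10), $\lambda^2/(N_1N_2)$ is small when $c$ is small, and then so is $\lambda^2/m^d$.

For Theorem 2 let $\varepsilon$ be $c$ times (2). Then $\lambda^2/m^d$ and $\lambda^2/(r^2N_1N_2)$ are both small. Let $R$ be the largest power of two not exceeding $\min(2^{1-k}r,N')$. Either $R\ge2^{-k}r$, or $R=N'$ and $R^2N_1N_2\ge m^d$. In both cases (11) applies. Theorems 1 and 2 are proved.

**E. Polynomials on the discrete cube.** For Theorem 3 we need to know that a polynomial of degree $D$ becomes nearly constant, relative to its own size, when most of its variables are fixed at random. Results of this kind appear in [15], with exponential dependence on $D$, and in [16] for Gaussian variables. The use of such a result to compare distributions with similar low moments also follows [16]. The idea of grading functions by weighted degree is borrowed from the proof of the Gotsman–Linial bound [21]. We prove the statements that we need.

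Let $z$ be uniform on $\{-1,1\}^t$, and let $z^{(i)}$ be $z$ with coordinate $i$ reversed. Write $F=\sum_T\hat F(T)z_T$, where $z_T=\prod_{i\in T}z_i$. Let $\partial_iF$ be half the difference between the values of $F$ at $z_i=1$ and $z_i=-1$. Throughout, $D\ge1$. Bonami's inequality [20, Chapter 9] states that
$$(E|F|^4)^{1/2}\le\sum_T3^{|T|}|\hat F(T)|^2.\tag{12}$$
By Minkowski's inequality it also holds for values in a Euclidean space.

For an operator $A$ on functions on the cube, put $\tau(A)=2^{-t}\operatorname{tr}A$ and $\|A\|^2=\tau(A^*A)$. Let $V_j$ be the space of complex polynomials of degree at most $j$. If $F$ has no zeros, let $P_j^F$ be the orthogonal projection onto $FV_j$, and set
$$M_F=\sum_{j=0}^t(I-P_j^F).$$
This operator has the eigenvalue $j$ with multiplicity $\binom tj$. The operator $M_1$ multiplies $z_T$ by $|T|$. Its matrix has entries $t/2$ on the diagonal, $-1/2$ at $(z,z^{(i)})$, and zero elsewhere.

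**Lemma 2.** *Let $F$ be a complex polynomial of degree at most $D$ without zeros on the cube. Then*
$$\|M_F-M_1\|^2\le4D\sqrt t,\qquad\sum_iE\,|\partial_i(F/\bar F)|^2\le16D\sqrt t.$$

*Proof.* Let $E_j^F$ be the eigenprojections of $M_F$. The numbers $\tau(E_a^1E_b^F)\ge0$ form the joint law of two Binomial$(t,\frac12)$ variables $A,B$, and $\|M_F-M_1\|^2=E(A-B)^2$. Since $FV_b\subset V_{b+D}$, we have $A\le B+D$.

The increasing function $g(a)=(a-t/2)|a-t/2|$ satisfies
$$\tfrac12(a-b)^2\le|g(a)-g(b)|\le|a-b|\,(|a-t/2|+|b-t/2|).$$
Because $Eg(A)=Eg(B)$,
$$E(A-B)^2\le4E(g(A)-g(B))_+\le8D\,E|A-t/2|\le4D\sqrt t.$$

Multiplication by $u=F/\bar F$ is unitary and carries $\bar FV_j$ onto $FV_j$. Hence $M_F=uM_{\bar F}u^{-1}$, and
$$\|uM_1u^{-1}-M_1\|\le\|M_1-M_{\bar F}\|+\|M_F-M_1\|.$$
The square of the left side is $\sum_iE|\partial_iu|^2$. ∎

For real numbers or Euclidean vectors put
$$\rho(a,b)=\frac{|a-b|^2}{|a|^2+|b|^2}\le2,\qquad\rho(0,0)=0.$$

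**Lemma 3.** *Let $F$ be a polynomial of degree at most $D$ with values in a Euclidean space. Let $z'$ be obtained from $z$ by redrawing each coordinate independently with probability $p$. Then*
$$E\rho(F(z),F(z'))\le C(D^6p)^{1/8}.$$

*Proof.* We first show that for real $F$
$$a:=\frac1t\sum_iE\rho(F(z),F(z^{(i)}))\le C(D^6/t)^{1/8}.\tag{13}$$
By adding a small constant and passing to the limit, we may assume that $F$ has no zeros. For each $i$ let $F_\pm$ be the values of $F$ at $z_i=\pm1$, and put
$$\mu_i=\frac{F_+^2-F_-^2}{F_+^2+F_-^2},\qquad c_i=\frac{2F_+F_-}{F_+^2+F_-^2}.$$
These functions do not depend on $z_i$. They satisfy $\mu_i^2+c_i^2=1$ and $1-c_i=\rho(F_+,F_-)$. Moreover $\mu_i$ is the real part of $G/\bar G$ for $G=F_++\sqrt{-1}\,F_-$. By Lemma 2,
$$\sum_lE(\partial_l\mu_i)^2\le16D\sqrt t.\tag{14}$$

Let $Q_i$ be the projection onto the orthogonal complement of the functions $Fg$ with $g$ not depending on $z_i$. It has rank $2^{t-1}$. Its matrix has entries $(1-z_i\mu_i)/2$ on the diagonal, $-c_i/2$ at $(z,z^{(i)})$, and zero elsewhere. It annihilates $Fz_T$ when $i\notin T$, so
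$$\operatorname{tr}(Q_iP_j^F)\le\operatorname{rank}(Q_iP_j^F)\le\#\{T:i\in T,\ |T|\le j\}.$$
Put $H=\sum_iQ_i$. Summation over $i$ and $j$ gives
$$\tau(HM_F)\ge2^{-t}\sum_T|T|^2=\frac{t^2+t}4 .$$
From the matrix entries,
$$\tau(HM_1)=\frac{t^2}4+\frac14\sum_iEc_i,$$
$$4\|H-\tfrac t2I\|^2=E\Big(\sum_iz_i\mu_i\Big)^2+\sum_iEc_i^2\le t+\sum_{i\ne l}E(\partial_l\mu_i)^2.$$
The last step uses $E\,z_iz_l\mu_i\mu_l=E\,(\partial_l\mu_i)(\partial_i\mu_l)$ for $i\ne l$. Since $\tau(M_F)=\tau(M_1)$, the Schwarz inequality and Lemma 2 yield
$$ta\le4\tau\{(H-\tfrac t2I)(M_F-M_1)\}\le4(D\sqrt t)^{1/2}\Big(t+\sum_{i\ne l}E(\partial_l\mu_i)^2\Big)^{1/2}.\tag{15}$$

Now apply (15) on a subcube with $\ell$ free coordinates chosen at random, the other coordinates being fixed at random. Average by Jensen's inequality, and use (14) on the original cube. This gives
$$\ell a\le4(D\sqrt\ell)^{1/2}\big(\ell+16D\ell^2/\sqrt t\big)^{1/2}.$$
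If $\sqrt t\ge D$, the choice $\ell=\lceil\sqrt t/D\rceil$ proves (13). Otherwise (13) is trivial.

We pass to redrawn coordinates by Peres's argument [20, Section 5.5]. Let $\ell=\lfloor1/p\rfloor$. Label the coordinates independently by $0,1,\dots,\ell$, each nonzero label having probability $p$. Draw independent uniform points $y^+,y^-$. For $v\in\{-1,1\}^\ell$, let $y(v)$ agree with $y^{v_i}$ on the coordinates labelled $i\ge1$, and with $y^+$ on the rest. Then $F(y(v))$ has degree at most $D$ in $v$, and each pair $(y(v),y(v^{(i)}))$ is distributed as $(z,z')$. So (13) proves the lemma for real $F$.

Finally, let $\Gamma$ be a standard normal vector. The Schwarz inequality gives
$$E\rho(\langle\Gamma,a\rangle,\langle\Gamma,b\rangle)\ge\frac{(E|\langle\Gamma,a-b\rangle|)^2}{|a|^2+|b|^2}=\frac2\pi\,\rho(a,b).$$
The vector case follows by applying the real case to $\langle\Gamma,F\rangle$. ∎

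A *$p$-subset* of a set contains each element independently with probability $p$.

**Lemma 4.** *Let $F$ be real of degree at most $D$, and let $S$ be a $p$-subset of the coordinates, $p\le1/2$. Let $g$ be the polynomial on $\{-1,1\}^S$ obtained by fixing the other coordinates at random. Then, with $0/0=0$,*
$$E\,\frac{\operatorname{Var}g}{\|g\|_2^2}\le C(D^{13}p)^{1/8}.$$

*Proof.* Let $B$ be a $(1/D)$-subset of $S$. Regard $F$ as a polynomial $G(y)$ in the coordinates outside $S\setminus B$, with values in $L^2(\{-1,1\}^{S\setminus B})$. Let $y$ be uniform, and let $y'$ be $y$ redrawn on $B$. Given $S\setminus B$, each remaining coordinate lies in $B$ independently with probability $(p/D)/(1-p+p/D)\le2p/D$. By Lemma 3,
$$E\rho(G(y),G(y'))\le C(D^5p)^{1/8}.\tag{16}$$

Now condition on $S$ and on the coordinates outside $S$. If $g\neq0$, scale it so that $\|g\|_2=1$. Put $Y=|G(y)-G(y')|$ and
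$$v=\sum_{T\cap B\ne\emptyset}\hat g(T)^2,\qquad v'=\sum_{T\cap B\ne\emptyset}3^{|T\cap B|}\hat g(T)^2,\qquad w=\sum_T|T|\,\hat g(T)^2 .$$
Given $B$ as well, $EY^2=2v$, and $EY^4\le16v'^2$ by (12). The inequalities of Schwarz and Hölder give
$$E\rho(G(y),G(y'))\ge\frac{(EY)^2}2\ge\frac{(EY^2)^3}{2EY^4}\ge\frac{v^3}{4v'^2}.$$
Next average over $B$. Since $|T|\le D$,
$$Ev\ge\frac w{2D},\qquad Ev'=\sum_T\hat g(T)^2\big\{(1+\tfrac2D)^{|T|}-(1-\tfrac1D)^{|T|}\big\}\le\frac{3e^2w}D .$$
By Hölder's inequality, $E(v^3/v'^2)\ge(Ev)^3/(Ev')^2\ge cw/D$. As $w\ge\operatorname{Var}g$, the lemma follows from (16). ∎

**Lemma 5.** *Let $0<\eta\le1$, let $b$ be a random vector in $[-\eta,\eta]^t$, and put*
$$\chi_D=\sum_{|T|\le2D}\eta^{-|T|}\Big(E\prod_{i\in T}b_i\Big)^2 .$$
*There is a coupling of a uniform $z$ with a vector $z'$ whose coordinates, given $b$, are independent signs with means $b_i$, such that for every real $F$ of degree at most $D$*
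$$P\{\operatorname{sgn}F(z)\ne\operatorname{sgn}F(z')\}\le C\chi_D^{1/4}(D^{14}\eta)^{1/16}.$$

*Proof.* Take $z$, $b$ and an $\eta$-subset $B$ to be independent. Let $z'=z$ outside $B$. On $B$ let $z'$ have fresh independent signs with means $b_i/\eta$. Then $z'$ has the required law.

Since $\chi_D\ge1$, we may assume $D\eta\le1/2$. Realize $B$ as a $(1/D)$-subset of a $D\eta$-subset $S$. Let $g$ be the restriction of $F$ determined by the values of $z$ outside $S$, and let $\bar g$ be its mean.

Given $B$, the density of $z'_B$ with respect to the uniform law has Fourier coefficients $\eta^{-|T|}E\prod_Tb_i$ for $T\subset B$. Let $\Lambda\ge1$ be the $L^2$ norm of its part of degree at most $2D$. Then $E\Lambda^2=\chi_D$.

The polynomial $(g-\bar g)^2$ has degree at most $2D$. Apply the Schwarz inequality and (12) in the variables of $B$, and then average over the variables of $S\setminus B$. This gives
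$$E\{(F(z')-\bar g)^2\mid S,B,g\}\le\Lambda\sum_{T\ne\emptyset}3^{|T\cap B|}\hat g(T)^2 .$$
Given $S$ and $g$, the sum on the right has mean at most $(1+2/D)^D\operatorname{Var}g\le e^2\operatorname{Var}g$. Also $E\{(F(z)-\bar g)^2\mid S,g\}=\operatorname{Var}g$.

Let $A$ be the event that the two signs differ. It cannot occur if $g=0$. On $A$, one of $F(z)$ and $F(z')$ is at distance at least $|\bar g|$ from $\bar g$. Hence
$$E(\Lambda^{-1}\mathbf 1_A\mid S,g)\le\min\Big\{1,\ \frac{(1+e^2)\operatorname{Var}g}{\bar g^2}\Big\}\le\frac{C\operatorname{Var}g}{\|g\|_2^2}.$$
By the Schwarz inequality and Lemma 4,
$$P(A)^2\le E\Lambda\cdot E(\Lambda^{-1}\mathbf 1_A)\le C\chi_D^{1/2}(D^{14}\eta)^{1/8}.\qquad∎$$

**F. A coupling that preserves the marginal samples.** We prove Theorem 3 for the prior $\pi_1$ of Part D. We may assume that $\varepsilon\le\varepsilon_k(n)$. Write a point of $[0,1]^d$ as $(x,y)$, where $x$ is the first component, and now let $t=\lfloor n/2\rfloor$.

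Draw $n$ independent uniform points, and arrange $2t$ of them in pairs $(x_i,y_i),(x_i',y_i')$. For $z\in\{-1,1\}^t$, form a sample $X(z)$ by exchanging $y_i$ and $y_i'$ whenever $z_i=-1$. List the $n$ points in a uniformly random order, the same for all $z$.

The marginal empirical distributions of $X(z)$ do not depend on $z$, and each observation depends on at most one $z_i$. Therefore, given the points, the order and $\omega$, every statistic (3) is a polynomial of degree at most $D$ in $z$. For uniform $z$, the sample $X(z)$ is uniform.

Draw $\theta$ from $\pi_1$ independently, and put
$$b_i=\theta(x_i,y_i)+\theta(x_i',y_i')-\theta(x_i,y_i')-\theta(x_i',y_i),\qquad|b_i|\le4h.\tag{17}$$
Let $z'$ have independent coordinates with means $b_i$.

*The law of $X(z')$.* We claim that, given $\theta$, it is within $4h$ in total variation of the law of a sample from $f=1+\theta$.

Expression (17) changes sign under the exchange. So the pairs in $X(z')$ are independent with density $1+b$, where $b$ is the function in (17). Since $\theta$ integrates to zero in $x$ and in $y$, each member of a pair has density $f$. Thus
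$$1+b=(f\otimes f)(1+G),$$
where $G$ is symmetric and has mean zero in each of its two arguments under $f$. Also $|G|\le(2h+h^2)/(1-h)^2\le4h$.

The density of $X(z')$ relative to $f^{\otimes n}$ is the average, over the random order, of the product of $1+G$ over the pairs. Expand this product, and collect the terms that involve exactly a given set of $2\ell$ observations. That set is a union of pairs with probability $\binom t\ell/\binom n{2\ell}$, so its contribution is bounded by $(4h)^\ell\binom t\ell/\binom n{2\ell}$. Contributions of different sets are orthogonal under $f^{\otimes n}$. The chi-square divergence is therefore at most
$$\sum_{\ell=1}^t(4h)^{2\ell}\binom t\ell^2\Big/\binom n{2\ell}\le\sum_{\ell\ge1}(4h)^{2\ell}\le22h^2,$$
since $h\le1/8$. This proves the claim.

*The signs of the statistics.* Apply Lemma 5 given the points, the order and $\omega$, so that $b$ is random only through $\theta$. Let $b'$ correspond to an independent copy $\theta'$. Averaging over the points gives $Eb_ib_i'=4\langle\theta,\theta'\rangle$, because terms of (17) with different arguments are orthogonal. Hence
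$$E\chi_D=\sum_{\ell\le2D}\binom t\ell\Big(\frac4\eta\Big)^\ell E\langle\theta,\theta'\rangle^\ell .$$
Under $\pi_1$ we have $\langle\theta,\theta'\rangle=c_2h^2\prod_jq_j$, where the $q_j$ are independent means of $N_j$ fair signs. These satisfy $0\le Eq_j^\ell\le(\ell/N_j)^{\ell/2}$. So $E\chi_D\le\sum_{\ell\ge0}2^{-\ell}=2$ for
$$\eta=4h+4(2D)^{k/2}nh^2m^{-d/2}.$$
By (10), $\eta\le CD^{k/2}\varepsilon/\varepsilon_k(n)$. If $\eta>1$, the bound (4) is trivial. Otherwise Lemma 5 and Jensen's inequality show that all $J$ statistics have the same signs on $X(z)$ and $X(z')$, except with probability $CJ(D^{14}\eta)^{1/16}$. When the signs agree, the test makes the same decision on the two samples. Adding the error $4h\le\eta$ from the first step gives (4). Theorem 3 is proved.

**G. The corollaries.** The first part of Corollary 1 follows from (6) and Theorem 3. For the second, write $\varepsilon_2(n)/\varepsilon_k(n)=n^{-\zeta}$, where $\zeta>0$ if $k\ge3$. With $\varepsilon=n^\delta\varepsilon_2(n)$ and $J,D\le n^\delta$, the bound (4) tends to zero if $\delta<\zeta/(31+k/2)$. At the same time (8) holds with $A\to\infty$.

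For Corollary 2 we first show that a density with $r$ classes satisfies
$$\|\theta\|_1\le r^k\alpha(f).\tag{18}$$
Let $E_j\subset L^1$ be the span of the class densities of component $j$. It contains $f_j$, so $\theta\in E_1\otimes\dots\otimes E_k$. By Auerbach's lemma, $E_j$ has a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals are integrals against functions bounded by one. In the product basis, $\theta$ therefore has at most $r^k$ coefficients, each at most $\alpha(f)$ in absolute value. This proves (18).

The upper bound $\varepsilon_2(n)$ now follows from Theorem 1. For the lower bound, use Part D in the first two components, which requires two classes, and let the other components be independent and uniform.

If $k=2$, the quadratic test attains the rate. Suppose that $r\le3$, and let $H$ be the hidden class. For $|\varphi_j|\le1$ put $u_j=E(\varphi_j(X^j)\mid H)-E\varphi_j(X^j)$. Then
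$$\int\theta\prod_j\varphi_j=\sum_{|S|\ge2}E\Big(\prod_{j\in S}u_j\Big)\prod_{j\notin S}E\varphi_j(X^j).$$
The $u_j$ are bounded by $2$ and lie in a Euclidean space of dimension at most two. Among any three of them there are thus two with $|Eu_iu_j|\ge\frac12\|u_i\|_2\|u_j\|_2$. So every term of the sum is at most $C\max_{i\ne j}|Eu_iu_j|$ in absolute value. By (18), some pair of components is at $L^1$ distance at least $c\|\theta\|_1$ from the product of its marginals. The density of each pair satisfies a1 and a2. Applying the quadratic test to all pairs, each at level $\gamma/k^2$, therefore attains $\varepsilon_2(n)$.

Finally, let $k\ge3$ and $r\ge4$. Apply Theorem 3 to the first three components. Let the others be independent and uniform, and include them in $\omega$. No test of fixed type then detects $o(\varepsilon_3(n))$, and $\varepsilon_2(n)=o(\varepsilon_3(n))$. Corollary 2 is proved.

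## 3. A comparison with tests based on density estimates and distribution functions

Because the kernels in (3) may depend on the marginal samples, many statistics have small order. The quadratic measure of [24] has order two, including its version weighted by the reciprocals of the estimated marginal densities. The Cramér–von Mises statistic of [5] has order three. The kernel statistic of [22] has order two, even with bandwidths chosen from the marginal samples. The rank coefficient of [7] also has order two.

Calibration by permutations stays within the class. If the components of the sample are permuted separately, a statistic of order $D$ becomes one of order at most $kD$. A permutation test that uses $J$ random permutations is therefore of type $(J,kD)$.

Maxima of a very large number of statistics are covered up to a factor two in the critical value. If $4^q\ge J$, then
$$\{\max_{j\le J}|T_j|>2c\}\subset\Big\{\sum_{j\le J}T_j^{2q}>Jc^{2q}\Big\}\subset\{\max_{j\le J}|T_j|>c\}.$$
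When the $T_j$ have order $D$, the middle event is a test of type $(1,2qD)$. Theorem 3 thus applies to it even when $\log J$ is a small power of $n$.

It was observed in [24] that distribution function tests do better against alternatives of fixed shape, and density tests against some alternatives of shrinking scale. The test (7) works at both ends. If $\theta$ is $An^{-1/2}$ times a fixed nonzero function and a1 holds, then (8) is satisfied at a fixed $m$ once $A$ is large. Against fine-scale alternatives separated in $\alpha$ the same test is rate optimal, and for $k\ge3$ it improves on both classical kinds of test by a power of $n$. The two-component case therefore does give the best rate in $\alpha$ for every $k$. It is also the only case in which a quadratic measure attains that rate.

Three limitations should be noted. The tests of Parts B and C search exponentially many functions, and Theorem 3 is a bound for tests of type $(J,D)$ only, not for all polynomial-time algorithms. The exponents in (4) are not claimed to be sharp. Finally, when $d_1>d_2$ and $r$ grows, Part D gives the lower bound $\min\{(r/n)^{2s/(4s+d_1+d_2)},\varepsilon_k(n)\}$, but we have not proved a matching upper bound.
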